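# Quasiconvex and star-convex optimization via repeated least-squares classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a derivative-free method that samples a batch from a Gaussian, labels a third of it as bad, fits a quadratic classifier to the labels by least squares, and reweights the Gaussian by the fit. The classifier is misspecified, never abstains, and may be trained on as few as three points. We prove that, once it is stretched by a factor of about the dimension $d$, the method behaves like the ellipsoid method. It minimizes every quasiconvex function without plateaus in $\tilde O(d^3\log(1/\epsilon))$ comparisons, with no dependence on smoothness or conditioning. A small variant minimizes every bounded measurable star-convex function in $\tilde O(d^3\log^4(1/\epsilon))$ comparisons.

To our knowledge, these are the first polynomial bounds on general convex functions for a rank-based Gaussian method of the cross-entropy or evolution strategy type, and the first for minimizing general star-convex functions from comparisons by any method.

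## 1 Introduction

Suppose we wish to minimize $f:\mathbb R^d\to\mathbb R$, and in each of $T$ rounds we may submit $n$ points and learn which are worse than which. A natural strategy is to learn to recognize the bad points and to sample them less often in the next round.

Hashimoto, Yadlowsky and Duchi [12] showed that this strategy converges linearly if the hypothesis class contains the sublevel sets of $f$, has a small disagreement coefficient, and is used through a selective classifier that never rejects the optimum. They left three questions open:

1. Can a modified algorithm use a loss minimizer in place of a selective classifier?
2. Can the reweighted distribution be sampled efficiently?
3. What can be done when the batch is smaller than the dimension?

We answer all three with one algorithm, for quasiconvex and for star-convex objectives. The sublevel sets of such functions form classes of infinite VC dimension when $d\ge2$, and a quadratic classifier may predict them poorly. Our analysis makes no use of its accuracy. We show instead that its errors cannot systematically push the optimum out of an ellipsoid around the sampling distribution.

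### 1.1 Problem statement and approach

Let $\mathbb B$ be the Euclidean unit ball, which is the initial search region. We write $c,C$ for positive numerical constants that may change from line to line. The batch size is $n=3k$ with $1\le k\le d$, and ties are broken uniformly at random. The goal is to evaluate at least one point in a *target set* of near-optimal points.

> **Algorithm 1.** Gaussian search with stretched classifiers
>
> **Require:** parameters $\lambda,\beta,\rho>0$ and a weight function $w$ (by default $w\equiv1$).
> 1. Set $m=0$ and $L=I$.
> 2. **for** $t=1,\dots,T$ **do**
> 3. &emsp; Draw $\xi_1,\dots,\xi_n\sim N(0,I)$ and set $X_i=m+L\xi_i$.
> 4. &emsp; Split the batch into $k$ triples. Set $Z_i=1$ for the worst point of each triple and $Z_i=0$ otherwise.
> 5. &emsp; Set $B=I+\beta\sum_i Z_i\xi_i\xi_i^\top$ and $g=\frac{\beta}{2\lambda}\sum_i Z_i\,w(\xi_i)\,\xi_i$.
> 6. &emsp; Set $m\leftarrow m-LB^{-1}g$, then $L\leftarrow e^{-\rho}(\det B)^{1/(2d)}LB^{-1/2}$.
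> 7. **return** the best point evaluated.

With $w\equiv 1$, steps 5 and 6 are a multiplicative weights update. Let $h$ minimize
$$\mathbb E\,h(\xi)^2-\frac2n\sum_i Z_ih(\xi_i)$$
over polynomials of degree at most two. This is the empirical squared loss with its label-free term integrated exactly, so $h$ is well defined for every $n$. In the coordinates $\xi$, the algorithm multiplies the current density by $\exp(-\eta h(2\lambda\xi))$ for a suitable $\eta$. It then rescales the resulting Gaussian about its mean so that $\det L$ falls by exactly $e^{-d\rho}$ (Sec. A.1). The classifier is thus stretched by $1/(2\lambda)$ before use. The cost is $O(d^2)$ arithmetic operations per evaluation.

### 1.2 Related work

Optimization by classification or ranking was studied in [12, 18, 24], under assumptions that tie the hypothesis class to $f$.

Algorithm 1 is also a relative of the cross-entropy method [20] and CMA-ES [11]. To first order in $\beta$, it is the natural evolution strategy xNES [9] with utilities $-Z_i$, two learning rates, and a fixed step-size schedule. The linear convergence results we know for rank-based covariance adaptation concern monotone transformations of convex quadratics [1, 8]. Rates without covariance adaptation depend on a condition number [10].

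Convex functions can be minimized from their values with $\tilde O(d^2\log(1/\epsilon))$ evaluations by Protasov's sequential geometric construction [19]; see also [16]. Random walks give polynomial algorithms for quasiconvex functions [2]. Recent comparison-based methods estimate normals to level sets under regularity assumptions [14, 21]. A nearly quadratic lower bound holds in the related membership model [23]. For convex objectives we do not improve the best evaluation count. What is new is that the simple sample-and-refit loop comes within a factor $\tilde O(d)$ of it.

For general star-convex functions, Lee and Valiant [17] gave an algorithm whose complexity is an unspecified polynomial in $d$ and $\log(1/\epsilon)$. It uses numerical values of $f$ to search for cutting planes. We need only comparisons, and we obtain a cubic dependence on $d$.

Two ideas in our proofs come from earlier work. Differentiating a Gaussian average along a contraction toward the optimum, and averaging over logarithmic scales, appear in [17]. Updating a Gaussian with a damped Hessian while tracking the Mahalanobis distance to the optimum is due to Lattimore and György [15], who build on [4] and use the values of a convex loss. Our main new ingredient is a second-order inequality that needs only star-shaped sublevel sets (Lemma 1).

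### 1.3 Contributions

We give a cutting-plane bound for Algorithm 1 that holds for every batch size $n=3k\le 3d$ (Theorem 1). We verify its hypothesis for quasiconvex functions (Theorem 2) and for star-convex functions (Theorem 3), which also covers quasar-convex functions. The guarantees persist under whole-batch rank weights and under unreliable comparisons (Proposition 1).

## 2 Ellipsoids via classification

Two quantities govern convergence: the volume of an ellipsoid around the sampling distribution, and whether the good points stay inside it. The first decreases deterministically, so the work lies in the second.

Given a failure probability $\delta\in(0,1)$ and a margin $a\in(0,1]$, we set
$$\Lambda=\log\frac{4dT}{a\delta},\qquad \lambda=\frac{c_1}{d\Lambda},\qquad \beta=\frac{c_2a^2}{d^2\Lambda^2},\qquad \rho=\frac{ka\beta}{64d},\tag{1}$$
where $c_1,c_2$ are small numerical constants fixed in the supplement. The notation $\tilde O$ hides powers of $\Lambda$.

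### 2.1 A cutting-plane bound for Gaussians

Fix a point $x^\circ$ and a state $(m,L)$ with $L$ invertible. Write
$$y=L^{-1}(x^\circ-m),\qquad \kappa=\lambda|y|^2/d,\qquad \psi(\xi)=1-\mathbb E[Z_1\mid \xi_1=\xi].$$
Thus $\psi$ is the probability that a point is labeled good. To first order, a bad point $\xi$ changes $\log|y|^2$ by $\beta G_y(\xi)$, where
$$G_y(\xi)=\frac{\langle y,\xi\rangle^2}{|y|^2}+\frac{w(\xi)\langle y,\xi\rangle}{\lambda|y|^2}-\frac{|\xi|^2}{d}.$$
We use either $w\equiv1$ or
$$w(\xi)=1+\lambda(d+1-|\xi|^2).\tag{2}$$
In both cases $\mathbb E\,G_y(\xi)=0$ for $\xi\sim N(0,I)$.

**Definition 1.** Let $\omega=a/(80\sqrt d)$. The point $x^\circ$ is *$a$-protected* if there is $\kappa_0\in[1,64]$ with the following property. In every state with $0\le\log(\kappa/\kappa_0)\le\omega$, either a single evaluation hits the target set with probability at least $1/3$, or
$$\mathbb E[\psi(\xi)G_y(\xi)]\ge \frac{a}{24d}.\tag{3}$$

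This condition takes the place of selective classification. It concerns only an average, and only states in which $x^\circ$ lies in a thin shell. Define the final ellipsoid
$$E_T=\{x:|L_T^{-1}(x-m_T)|^2\le128d/\lambda\}.$$

**Theorem 1.** *If $|x^\circ|\le2$ and $x^\circ$ is $a$-protected, then Algorithm 1 with parameters (1) satisfies*
$$\mathbb P(\text{the target is never hit and }x^\circ\notin E_T)\le\delta/2.\tag{4}$$

The proof shows that a high power of $|y|$ is a supermartingale inside the shell (Sec. A.2). Comparing volumes then gives a rate.

**Corollary 1.** *Suppose (4) holds for every $x^\circ$ in a set of volume at least $r^d\operatorname{vol}(\mathbb B)$, where $r\le 1$. If*
$$nT\ge C\,d^3\Lambda^2a^{-3}\log(2d\Lambda/r),$$
*then the target is hit with probability at least $1-\delta$.*

### 2.2 Controlling error without abstention

Let $\Gamma_\tau\xi=y+e^{-\tau}(\xi-y)$ be the contraction toward $y$. If the sublevel sets are star-shaped about $y$, then $\psi$ does not decrease under $\Gamma_\tau$. We test this monotonicity against an affine weight that is positive outside a far Gaussian tail. For $y,v\in\mathbb R^d$, define
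$$P_{y,v}(\xi)=(1+\langle v,\xi\rangle)\big(\langle y,\xi\rangle+d-|\xi|^2\big)-\langle v,y-\xi\rangle .$$

**Lemma 1.** *Let $\psi:\mathbb R^d\to[0,1]$ be measurable and let $\nu\ge0$. Suppose $\psi(\Gamma_\tau\xi)\ge\psi(\xi)-\nu\tau$ for all $\xi$ and all $\tau\ge0$. Then the right derivative $D$ of $\tau\mapsto\mathbb E\,\psi(\Gamma_\tau\xi)$ at $0$ exists, and for $0<|v|\le1/2$,*
$$\mathbb E[\psi P_{y,v}]\ \ge\ \frac D2-\nu-C(|y|+\sqrt d)\,e^{-1/(16|v|^2)}.$$

The lemma is useful because, with the weights (2),
$$\kappa d\,G_y=P_{y,\lambda y}+(\kappa-1)(d-|\xi|^2).\tag{5}$$
The last term can be handled in two ways. It vanishes at $\kappa=1$, which we use in Sec. 3. If the sublevel sets are convex, it has a favorable sign for $\kappa>1$, since the worst of three Gaussian points then has expected squared norm at least $d+\sqrt3/(2\pi)$. In that case the weights (2) are unnecessary.

**Theorem 2.** *Let $f:\mathbb R^d\to\mathbb R$ be quasiconvex and let $\epsilon\in(0,1)$. Let $\alpha$ satisfy*
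$$\operatorname{vol}(\{f\le\alpha\}\cap\mathbb B)\ge\epsilon^d\operatorname{vol}(\mathbb B),$$
*and suppose that $\{f=\alpha'\}$ has measure zero for each $\alpha'>\alpha$. Run Algorithm 1 with $w\equiv1$ and $a=1$ in (1). If*
$$nT\ge C\,d^3\Lambda^2\log(2d\Lambda/\epsilon),$$
*then with probability at least $1-\delta$ it evaluates a point with $f\le\alpha$.*

The proof is in Sec. A.4. Some condition on plateaus is needed, since a function that is constant outside a tiny ball can be quasiconvex.

For convex $f$, the hypotheses hold with
$$\alpha=\min_{\mathbb B}f+\epsilon\,\big(\max_{\mathbb B}f-\min_{\mathbb B}f\big),$$
because $\{f\le\alpha\}$ contains $(1-\epsilon)x^*+\epsilon\mathbb B$ for a minimizer $x^*$ over $\mathbb B$. Convergence is therefore linear, up to the factor $\Lambda^2$, which grows like $(\log\log(1/\epsilon))^2$. With $n=3d$ the number of rounds is $\tilde O(d^2\log(1/\epsilon))$, as for the ellipsoid method with exact subgradients.

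## 3 Star-convex objectives

A function is *star-convex* about a minimizer $x^*$, with value $f^*$, if
$$f((1-s)x+sx^*)-f^*\le(1-s)(f(x)-f^*)\qquad(0\le s\le1).$$
It may vary arbitrarily from one ray through $x^*$ to the next, so it need not be continuous and its level sets need not have normals.

Assume that $f$ is defined on $2\mathbb B$, that $x^*\in\mathbb B$, and that $f-f^*\le\Delta$. Points outside $2\mathbb B$ are ranked below all points inside, with larger norm counting as worse. For $0<\epsilon\le\Delta/e$, put
$$\ell=\log(\Delta/\epsilon),\qquad a=c_0/\ell,\qquad H=100/a,$$
where $c_0\le1$ is a numerical constant. We make two changes to the default algorithm:

- We use the weights (2).
- In step 4 we compare the perturbed points $X_i+V_i$. The $V_i$ are independent copies of $V=e^{-\Theta}\zeta/\sqrt d$, where $\Theta$ is uniform on $[0,H]$ and $\zeta\sim N(0,I)$ is independent of $\Theta$.

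**Theorem 3.** *Let $f$ be measurable and star-convex as above. If*
$$nT\ge C\,d^3\Lambda^2\ell^3\big(\ell+\log(d\Lambda)\big),$$
*then with probability at least $1-\delta$ the modified algorithm evaluates a point of $2\mathbb B$ with $f\le f^*+\epsilon$.*

The proof (Sec. A.5) rests on two observations. Contraction toward $x^*$ lowers $\log(f-f^*)$ at least at unit speed, and the relevant range of this logarithm has length $\ell$. This gives $D\gtrsim1/\ell$ in Lemma 1. Also, the law of $V$ is almost invariant under contractions and tiny shifts, so a whole ball around $x^*$ is protected.

Call $f$ *$\gamma$-quasar-convex* if the factor $1-s$ on the right of the defining inequality is replaced by $1-\gamma s$, where $0<\gamma\le1$ [13].

**Corollary 2.** *Theorem 3 holds for $\gamma$-quasar-convex functions with $\ell=\gamma^{-1}\log(\Delta/\epsilon)$.*

Indeed, composing many small contractions improves the factor $1-\gamma s$ to $(1-s)^\gamma$. Hence $(f-f^*)^{1/\gamma}$ is star-convex, and it produces the same comparisons as $f$.

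## 4 Rank weights and unreliable comparisons

Step 4 needs only two comparisons per triple. Evolution strategies usually rank the whole batch instead, and experimental comparisons can be wrong. The analysis covers both cases.

**Proposition 1.**

*(i) Theorems 2 and 3 hold with the labels*
$$Z_i=\frac{(r_i-1)(r_i-2)}{(n-1)(n-2)},$$
*where $r_i$ is the rank of point $i$ in its batch and rank $1$ is best.*

*(ii) Suppose that each triple independently reports its worst point with probability $p>0$, and a uniformly random member otherwise. Replace $a$ by $pa$ in (1), leaving $H$ unchanged. Then Theorems 2 and 3 hold with the new $\Lambda$ and with the required budget multiplied by $p^{-3}$.*

The proof is in Sec. A.6.

## 5 Discussion

For quasiconvex and star-convex objectives, optimization by classification needs neither a well-specified hypothesis class nor abstention. A least-squares fit suffices if it is applied at a scale about $d$ times larger than the one on which it was trained.

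The results have limits. The constants are not optimized, and we report no experiments. The theorems use a prescribed step-size schedule, so they do not establish convergence of CMA-ES with its default adaptation. The speedup from batching is proved only up to $n=3d$. We also do not know whether star-convex functions can be minimized with $\tilde O(d^2)\,\mathrm{polylog}(1/\epsilon)$ comparisons.

## A Supplementary materials

Write $\varphi$ for the standard Gaussian density, $\Phi$ for the one-dimensional distribution function, and $\|\cdot\|_2$ for the Gaussian $L^2$ norm. We use three published facts.

- **(F1)** [6] An $n\times d$ standard Gaussian matrix has operator norm at most $\sqrt n+\sqrt d+s$ with probability at least $1-e^{-s^2/2}$.
- **(F2)** [22, 3] If $S$ is closed and convex and $\mathbb P(\xi\in S)=\Phi(b)$, then $\mathbb P(\xi\in tS)\ge\Phi(tb)$ for all $t\ge1$.
- **(F3)** [5] If $Y$ is Gaussian and $Q$ is a polynomial of degree at most two with $\mathbb E|Q(Y)|>0$, then $\mathbb P(|Q(Y)|\le t\,\mathbb E|Q(Y)|)\le C\sqrt t$.

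The constant $c_1\le1/20$ is fixed in Sec. A.3, which does not depend on Sec. A.2. We then choose an auxiliary constant $c_3$, and finally $c_2$. In the proof of Theorem 1, constants $C$ may depend on $c_1$ but not on $c_2$ or $c_3$.

### A.1 The update as multiplicative weights

Expanding in Hermite polynomials, the minimizer defined in Sec. 1.1 is
$$h(\xi)=\text{const}+\frac1n\sum_iZ_i\Big[\langle\xi_i,\xi\rangle+\tfrac12\big(\langle\xi_i,\xi\rangle^2-|\xi|^2\big)\Big].$$
Take $\eta=n\beta/(4\lambda^2(1+k\beta))$ and $w\equiv1$. Since $\sum_iZ_i=k$,
$$\tfrac12|\xi|^2+\eta h(2\lambda\xi)=\text{const}+\frac{\tfrac12\xi^\top B\xi+\langle g,\xi\rangle}{1+k\beta}.$$
The reweighted Gaussian therefore has mean $-B^{-1}g$ and covariance proportional to $B^{-1}$, as in step 6.

### A.2 The cutting-plane bound

*Proof of Theorem 1.* Let $R^2=\kappa_0d/\lambda$ and $U=\log(|y|^2/R^2)$. The shell of Definition 1 is $0\le U\le\omega$. Primes denote values after one round.

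**One round.** Step 6 gives
$$y'=e^{\rho}(\det B)^{-1/(2d)}B^{1/2}(y+B^{-1}g).\tag{6}$$
Hence
$$|y'|^2=e^{2\rho}(\det B)^{-1/d}\big(y^\top By+2\langle y,g\rangle+g^\top B^{-1}g\big).$$
As $B\succeq I$, we have $g^\top B^{-1}g\le|g|^2$ and $\log\det B\ge\operatorname{tr}(B-I)-\frac12\|B-I\|_F^2$. Together with $\log(1+x)\le x$, this gives
$$U'-U\le2\rho+\beta\sum_iZ_iG_y(\xi_i)+\frac{|g|^2}{|y|^2}+\frac{\|B-I\|_F^2}{2d}.\tag{7}$$

**Regular rounds.** Call a round *regular* if $\|\sum_i\xi_i\xi_i^\top\|_{\rm op}\le18d\Lambda$. Since $n\le3d$ and $\Lambda\ge1$, (F1) shows that this has probability at least $1-e^{-\Lambda}$.

In a regular round, $|\xi_i|^2\le18d\Lambda$ and $|w(\xi_i)|\le2$ for every $i$. Using $0\le Z_i\le1$, $\sum_i Z_i=k$ and $R^2\ge d/\lambda$, we obtain
$$\|B-I\|_{\rm op}\le18\beta d\Lambda,\qquad \|B-I\|_F^2\le k(18\beta d\Lambda)^2,\qquad \frac{|g|^2}{R^2}\le\frac{18k\Lambda\beta^2}{\lambda}\le Ckd\Lambda^2\beta^2 .$$
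Since $k\le d$ and $\rho\le\beta$, (6) now gives
$$U'\le\max(U,0)+C\beta d\Lambda.\tag{8}$$
If $U\ge0$, the last two terms of (7) total at most $Ckd\Lambda^2\beta^2=Cc_2ka^2\beta/d$. For small $c_2$ this is at most $ka\beta/(32d)$, which equals $2\rho$. So in a regular round with $U\ge 0$,
$$U'-U\le\frac{ka\beta}{16d}+\beta\sum_iZ_iG_y(\xi_i).\tag{9}$$

**An exponential moment.** Put $\theta=c_3a/(\beta d\Lambda)$. Let $\mathcal N$ be the event that the round is regular and does not hit the target. We claim that in every state in the shell,
$$\mathbb E\big[e^{\theta(U'-U)}1_{\mathcal N}\big]\le1.\tag{10}$$

Suppose first that a single evaluation hits the target with probability at least $1/3$. By (8), the left side of (10) is at most $\frac23e^{Cc_3}$, which is at most $1$ for small $c_3$.

Otherwise (3) holds. In the shell, $\lambda|y|\ge\sqrt{\lambda d}=\sqrt{c_1/\Lambda}$. It follows that $\|G_y\|_2^2\le C\Lambda$, and that $G_y(\xi_i)\le M:=Cd\Lambda$ in a regular round. For one triple, let $Y$ be the value of $\min(G_y,M)$ at the point labeled bad. Since $\mathbb E G_y=0$,
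$$\mathbb EY\le3\,\mathbb E[(1-\psi)G_y]\le-\frac a{8d},\qquad \mathbb EY^2\le3\|G_y\|_2^2\le C\Lambda.$$
For small $c_3$ we have $\theta\beta M\le1$. The inequality $e^x\le1+x+x^2$, valid for $x\le1$, then gives
$$\mathbb Ee^{\theta\beta Y}\le\exp\Big(-\frac{\theta\beta a}{8d}+C\theta^2\beta^2\Lambda\Big)\le\exp\Big(-\frac{\theta\beta a}{16d}\Big),$$
again for small $c_3$. The $k$ triples are independent, so (9) implies (10).

**Crossing the shell.** Choose $c_2$ small enough that the increment in (8) satisfies
$$C\beta d\Lambda=\frac{Cc_2a^2}{d\Lambda}\le\frac\omega2,\qquad\text{and that}\qquad \frac{\theta\omega}2=\frac{c_3\sqrt d\,\Lambda}{160c_2}\ge\Lambda .$$
Initially $\kappa\le4\lambda/d<1$, so $U_0<0$.

Suppose that all rounds are regular, the target is never hit, and $U$ exceeds $\omega$ at some time. By (8), there is then a time $t_0\in\{1,\dots,T\}$ with $0\le U_{t_0}\le\omega/2$, after which $U$ first leaves the shell on its upper side.

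Fix $t_0$. Consider $e^{\theta(U_t-U_{t_0})}$, multiplied by the indicators of $\mathcal N$ for the rounds between $t_0$ and $t$, and stopped when $U$ leaves the shell. By (10) this is a nonnegative supermartingale starting at $1$. It therefore reaches $e^{\theta\omega/2}$ with probability at most $e^{-\Lambda}$.

A union bound over $t_0$ and over irregular rounds gives total probability at most $2Te^{-\Lambda}\le\delta/2$. Finally, $U_T\le\omega$ implies $\kappa\le128$, which means $x^\circ\in E_T$. ∎

*Proof of Corollary 1.* Call the given set $K$, and let $\mathcal F$ be the event that the target is never hit. Since $\det L_T=e^{-d\rho T}$,
$$\operatorname{vol}(E_T)=\big(\sqrt{128d/\lambda}\;e^{-\rho T}\big)^d\operatorname{vol}(\mathbb B).$$
By (1), $\rho T=c\,nTa^3/(d^3\Lambda^2)$. The budget condition thus ensures $\operatorname{vol}(E_T)\le\frac12\operatorname{vol}(K)$. Integrating (4) over $K$ gives
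$$\tfrac12\operatorname{vol}(K)\,\mathbb P(\mathcal F)\le\mathbb E\big[1_{\mathcal F}\operatorname{vol}(K\setminus E_T)\big]\le\tfrac\delta2\operatorname{vol}(K).\qquad∎$$

### A.3 The contraction inequality

*Proof of Lemma 1.* For a Lipschitz function $u$, define
$$Au(\xi)=u(\xi)\big(\langle y,\xi\rangle+d-|\xi|^2\big)-\langle\nabla u(\xi),y-\xi\rangle .$$
A change of variables gives
$$J_u(\tau):=\mathbb E[\psi(\Gamma_\tau\xi)u(\xi)]=\int\psi(x)\,e^{d\tau}(u\varphi)\big(y+e^\tau(x-y)\big)\,dx .$$
The integrand is differentiable at $\tau=0$ for almost every $x$. It is also Lipschitz in $\tau\in[0,1]$ with an integrable constant. Dominated convergence gives $J_u'(0)=\mathbb E[\psi Au]$. In particular, $D=\mathbb E[\psi A1]$. If $u\ge0$, the hypothesis on $\psi$ gives
$$\mathbb E[\psi Au]\ge-\nu\,\mathbb Eu .$$

Let $u_0=\frac12+\langle v,\xi\rangle$, and apply this to $u=\max(u_0,0)$. Then $\mathbb Eu\le1$ and $Au=1_{\{u_0>0\}}Au_0$ almost everywhere. By Cauchy–Schwarz,
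$$\mathbb E[\psi Au_0]\ge-\nu-\|Au_0\|_2\,\mathbb P(u_0\le0)^{1/2}\ge-\nu-C(|y|+\sqrt d)\,e^{-1/(16|v|^2)} .$$
The lemma follows because $P_{y,v}=\frac12A1+Au_0$. ∎

**Choice of $c_1$.** We apply Lemma 1 only with centers of norm at most $\sqrt{128d/\lambda}$, and with $|v|^2\le128\lambda d=128c_1/\Lambda$. The last term in the lemma is then at most
$$Cd\sqrt{\Lambda/c_1}\;e^{-\Lambda/(2048c_1)}.$$
Fix $c_1$ so small that, for all $\Lambda\ge1$, we have $|v|\le\frac12$ and this quantity is at most $de^{-\Lambda}/100\le a/100$. In our applications the lemma therefore reads
$$\mathbb E[\psi P_{y,v}]\ge D/2-\nu-a/100.\tag{11}$$

**Two identities.** Since $\kappa d=\lambda|y|^2$, direct expansion gives
$$\kappa d\,G_y=\lambda\big(\langle y,\xi\rangle^2-|y|^2\big)+w(\xi)\langle y,\xi\rangle+\kappa(d-|\xi|^2),$$
$$P_{y,\lambda y}=\lambda\big(\langle y,\xi\rangle^2-|y|^2\big)+\big(1+\lambda(d+1-|\xi|^2)\big)\langle y,\xi\rangle+(d-|\xi|^2).$$
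These prove (5). For any second point $y_0$, we also have
$$P_{y_0,-\lambda y}=-\lambda(d+1-|\xi|^2)\langle y,\xi\rangle+(d-|\xi|^2)+e(\xi),$$
where
$$e(\xi)=\langle y_0,\xi\rangle-\lambda\big(\langle y,\xi\rangle\langle y_0,\xi\rangle-\langle y,y_0\rangle\big).$$
The cubic terms of $P_{y,\lambda y}$ and $P_{y_0,-\lambda y}$ cancel. So for $w\equiv1$,
$$\kappa d\,G_y=P_{y,\lambda y}+P_{y_0,-\lambda y}+(\kappa-2)(d-|\xi|^2)-e(\xi).\tag{12}$$

### A.4 Convergence rates for quasiconvex functions

**Lemma A.1.** *Suppose $f$ is quasiconvex, all its level sets have measure zero, and $x^\circ$ is a global minimizer. Then $x^\circ$ is $1$-protected for $w\equiv1$, with $\kappa_0=64$.*

*Proof.* Fix a state with $64\le\kappa\le128$. Let
$$F(\xi)=\mathbb P_{\xi'}\big(f(m+L\xi')\le f(m+L\xi)\big).$$
The values of $f$ have no atoms, so $F(\xi)$ is uniform on $[0,1]$, and
$$\psi=1-F^2=\int_0^12q\,1_{S_q}\,dq,\qquad S_q=\{F\le q\}.$$
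For $0<q<1$, the set $S_q$ is a nested union of sublevel sets. It is therefore convex, contains $y$, and has Gaussian measure $q$. Its boundary has measure zero, so we may replace it by its closure.

Let $y_0$ be the point of $S_q$ nearest to the origin, so that $|y_0|\le|y|$. We integrate each term of (12) over $S_q$.

*The first two terms.* The function $1_{S_q}$ does not decrease under contraction toward $y$ or toward $y_0$. So (11) applies at both centers with $\nu=0$ and $D\ge0$. The two terms together contribute at least $-1/50$.

*The last term.* The set $S_q$ lies in $\{\xi:\langle\xi,y_0\rangle\ge|y_0|^2\}$, so $q\le e^{-|y_0|^2/2}$. Since $\lambda|y|\le\frac12$, we have $\|e\|_2\le2|y_0|$. Hence
$$|\mathbb E[1_{S_q}e]|\le2|y_0|e^{-|y_0|^2/4}\le2.$$

*The third term.* Differentiating (F2) at $t=1$ gives
$$\mathbb E[1_{S_q}(d-|\xi|^2)]\ge b\varphi(b),\qquad b=\Phi^{-1}(q).$$
Integrating over $q$, and then by parts,
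$$\mathbb E[\psi\,(d-|\xi|^2)]\ge\int_{\mathbb R}2\Phi(b)\,b\,\varphi(b)^2\,db=\int_{\mathbb R}\varphi(b)^3\,db=\frac1{2\pi\sqrt3}>\frac1{12}.$$

Since $\int_0^12q\,dq=1$ and $\kappa\ge64$, these estimates give
$$\kappa d\,\mathbb E[\psi G_y]\ge\frac{\kappa-2}{12}-2-\frac1{50}\ge\frac\kappa{24}.$$
This is (3). ∎

*Proof of Theorem 2.* Take the target set to be $S=\{f\le\alpha\}$, and fix $x^\circ\in S\cap\mathbb B$. Define
$$\tilde f(x)=\begin{cases}\alpha-e^{-|x-x^\circ|},&x\in S,\\ f(x),&x\notin S.\end{cases}$$
The nonempty sublevel sets of $\tilde f$ at levels below $\alpha$ are intersections of $S$ with balls about $x^\circ$. The others are sublevel sets of $f$. So $\tilde f$ satisfies the hypotheses of Lemma A.1, and Theorem 1 gives (4) for the run on $\tilde f$.

With the same random draws, the runs on $f$ and on $\tilde f$ coincide until a point of $S$ is evaluated. Hence (4) also holds for the run on $f$, for every $x^\circ\in S\cap\mathbb B$. Apply Corollary 1 with $r=\epsilon$. ∎

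### A.5 Convergence rates for star-convex functions

*Proof of Theorem 3.* The target set is $\{x\in2\mathbb B:f(x)\le f^*+\epsilon\}$. Theorem 1 applies to the modified algorithm, since the triples remain independent and each has exactly one bad label. We show that every $x^\circ$ within distance
$$r=\frac{e^{-H}}{H\sqrt d}$$
of $x^*$ is $a$-protected, with $\kappa_0=1$. Since $\log(1/r)\le C(\ell+\log d)$, Theorem 1 and Corollary 1 then complete the proof.

**A logarithmic score.** The comparisons are those of the function
$$W(x)=\begin{cases}\log\big((f(x)-f^*)/\epsilon\big)\in[-\infty,\ell],&|x|\le2,\\ \ell+1+\log|x|,&|x|>2.\end{cases}$$
Write $x_s=(1-s)x+sx^*$. We claim that
$$W(x_s)\le W(x)-s/2\qquad(0\le s\le1).\tag{13}$$
For $|x|\le2$ this follows from star-convexity. If $x$ and $x_s$ both lie outside $2\mathbb B$, it follows from $|x_s|\le(1-s/2)|x|$. If only $x$ lies outside, $W$ drops by at least $1$.

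By (13), each finite level set of $W$ meets each ray from $x^*$ at most once, and so has measure zero.

Fix a state in the shell in which a single evaluation hits the target with probability less than $1/3$. Put $X=m+L\xi$ and $\tilde X=X+V$. Let $W_1,W_2,W_3$ be independent copies of $W(\tilde X)$.

**The score is not too spread out.** We claim that some interval $I$ of length at most $C\ell$ has $\mathbb P(W_1\in I)\ge1/4$.

If $\mathbb P(0<W_1\le\ell)\ge1/3$, take $I=(0,\ell]$. Otherwise $\mathbb P(|\tilde X|>2)\ge1/3$. Let $\sigma^2=\mathbb E|X|^2$. Given $\Theta$, the vector $\tilde X$ is Gaussian with second moment in $[\sigma^2,\sigma^2+1]$. By (F3) and Markov's inequality, for a numerical $c>0$,
$$\mathbb P(|\tilde X|\le c\sigma)\le\tfrac1{25},\qquad \mathbb P(|\tilde X|>5(\sigma+1))\le\tfrac1{25}.$$
So $\max(2,c\sigma)<|\tilde X|\le5(\sigma+1)$ with probability at least $1/4$. The ratio of these endpoints is bounded by a constant, which proves the claim.

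**Contraction improves the label.** Let $\chi(t)$ be the probability that a point of score $t$ is the worst in its triple. This function is nondecreasing, and $\chi(t)=\mathbb P(W_1\le t)^2$ for finite $t$.

Split $I$ into a lower and an upper interval, each of probability at least $1/8$. For $0<s\le1$, cut the upper one into $N\le C\ell/s$ cells of length less than $s/2$. By Cauchy–Schwarz, $W_1$ and $W_2$ fall in a common cell with $W_2<W_1$ with probability at least $1/(128N)$. Independently, $W_3$ falls in the lower interval with probability at least $1/8$. Therefore
$$\mathbb E\big[\chi(W_1)-\chi(W_1-s/2)\big]=\mathbb P\big(W_1-s/2<\max(W_2,W_3)\le W_1\big)\ge\frac1{1024N}\ge as.\tag{14}$$
The last inequality fixes the constant $c_0$ in $a=c_0/\ell$.

**Moving the center from $x^*$ to $x^\circ$.** Let $s=1-e^{-\tau}$ and $V'=e^{-\tau}V+s(x^*-x^\circ)$. Then
$$m+L\Gamma_\tau\xi+V'=(1-s)\tilde X+sx^* .$$
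Multiplying $V$ by $e^{-\tau}$ shifts $\Theta$ by $\tau$, which changes the law of $V$ by at most $\tau/H$ in total variation. Also, $V$ is a mixture of isotropic Gaussians with standard deviation at least $e^{-H}/\sqrt d$. Translating it by $s(x^*-x^\circ)$ therefore changes its law by at most $sr\sqrt d\,e^H\le\tau/H$. So the laws of $V'$ and $V$ are within $2\tau/H$.

We have $\psi(\xi)=1-\mathbb E_V\,\chi(W(m+L\xi+V))$. Using (13), for every $\xi$,
$$\psi(\Gamma_\tau\xi)-\psi(\xi)\ge\mathbb E_V\big[\chi(W(\tilde X))-\chi(W(\tilde X)-s/2)\big]-2\tau/H .$$
The expectation on the right is nonnegative, so Lemma 1 applies with $\nu=2/H=a/50$. Averaging over $\xi$ and using (14) gives $D\ge a-a/50$. By (11),
$$\mathbb E[\psi P_{y,\lambda y}]\ge0.49a-0.02a-0.01a=0.46a .$$

In the shell, $0\le\kappa-1\le2\omega=a/(40\sqrt d)$. Since $\|d-|\xi|^2\|_2=\sqrt{2d}$, identity (5) yields
$$\kappa d\,\mathbb E[\psi G_y]\ge0.46a-\frac{\sqrt2}{40}\,a\ge0.4a .$$
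As $\kappa\le2$, this implies (3). ∎

### A.6 Other forms of feedback

*Proof of Proposition 1.* (i) The rank labels are the average of the triple labels over all partitions of the batch into triples. They lie in $[0,1]$, sum to $k$, and give the same $\psi$. So (6)–(9) and the proofs of protection are unchanged.

The sum $\sum_iZ_i\min(G_y(\xi_i),M)$ is the average of the corresponding sums over partitions. By Jensen's inequality, as in Hoeffding's treatment of U-statistics [7], its exponential moment is at most that for a fixed partition. Thus (10) holds, and the rest of the argument is unchanged.

(ii) The triples remain independent, each with exactly one bad label, so Theorem 1 applies. The function $\psi$ becomes $p\psi+\frac23(1-p)$. Since $\mathbb EG_y=0$, the left side of (3) is multiplied by $p$.

Replacing $a$ by $pa$ narrows the shell and increases $\Lambda$, so the estimates of Secs. A.4 and A.5 for the noiseless $\psi$ remain valid. The same points are therefore $pa$-protected. Corollary 1 gives the stated budget. ∎
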